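# A parity characterization of box-totally dual integral perfect matching polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines which matching covered graphs have a box-totally dual integral perfect matching polytope. Grappe, Lacroix, and Pisanu gave a matrix criterion for this property, and graphic characterizations for near-bricks and bicritical graphs.

We give a graphic characterization for all matching covered graphs. The only obstruction is an Eulerian subgraph subject to parity conditions read from a tight cut decomposition. If the graph has $b$ bricks, the obstruction can be chosen to consist of at most $b+1$ cycles. In its absence, we obtain an explicit totally unimodular description of the polytope and a min-max theorem.

We then determine exactly which bipartite graphs, when formed by the edges of a tight cut, guarantee that box-total dual integrality passes from the two contractions to the whole graph. It follows that a cubic matching covered graph has a box-totally dual integral perfect matching polytope if and only if none of its bricks has two vertex-disjoint odd cycles. Finally, we note that the perfect matching polytope of every solid graph has the integer decomposition property.

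**Keywords** Perfect matching polytope · Box-totally dual integral polyhedron · Tight cut · Total unimodularity

## 1 Introduction

The subject of this paper is the box-total dual integrality of perfect matching polytopes, and how it can be read from the graph.

A rational system $Ax\leqslant a$ is *totally dual integral (TDI)* if the dual of $\max\{w^\top x: Ax\leqslant a\}$ has an integer optimal solution whenever $w$ is integer and the maximum is finite [10]. It is *box-TDI* if it stays TDI when arbitrary rational bounds are imposed on the variables. A polyhedron is *box-TDI* if some box-TDI system describes it, and then every TDI description is box-TDI [7]. These polyhedra are characterized by equimodular matrices in [4], and recognizing them is co-NP-complete [3].

The *perfect matching polytope* $P(G)$ of a graph $G$ is the convex hull of the incidence vectors of the perfect matchings of $G$. For the matching polytope, box-TDIness was characterized by Ding, Tan, and Zang [8]. The case of $P(G)$ was studied by Grappe, Lacroix, and Pisanu [13], whose work is our starting point. They proved that $P(G)$ is box-TDI exactly when its affine hull is, which gives a polynomial-time test. They derived graphic characterizations for two classes. A near-brick has a box-TDI perfect matching polytope if and only if it is *odd intercyclic*, that is, it has no two vertex-disjoint odd cycles. A bicritical graph has one if and only if its bricks are odd intercyclic.

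Neither criterion extends to all graphs, as examples in [13] show, and a general graphic characterization was left open there. The authors ask which barrier cuts preserve box-TDIness and whether an explicit totally unimodular description exists. They also leave open whether solid graphs have the integer decomposition property.

**Contributions.** Our main result, Theorem 11, applies to every nonbipartite matching covered graph $G$; for bipartite graphs, $P(G)$ is always box-TDI. If $G$ has $b$ bricks, then $b-1$ tight cuts decompose it into near-bricks, and they define a coloring of the edges with $b$ colors (Section 3.1). We prove that $P(G)$ fails to be box-TDI if and only if there are an Eulerian edge set $F$ and a vertex set $U$ such that:

- each color occurs an even number of times in $F$;
- for each color, either all or none of its edges in $F$ have exactly one end in $U$;
- an odd number of edges of $F$ have both ends in $U$.

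For $b=1$, this amounts to two vertex-disjoint odd cycles. The proof also gives an explicit totally unimodular matrix describing every box-TDI perfect matching polytope of such a graph.

The criterion is in the spirit of those of Camion [2] and Ghouila-Houri [12] for total unimodularity. Eulerian obstructions also appear in Pisanu's characterization of totally equimodular matrices [19]. Those results concern submatrices of a given matrix, whereas our obstruction is a subgraph of $G$. The main step is an induction along tight cuts, which shows that a failure of box-TDIness is always visible modulo 4.

Second, we study tight cuts. Box-TDIness passes from the two contractions to the graph if the cut has at most three ends in each shore, or is covered by one vertex from each shore. This extends the theorem of [13] on 2-separation cuts, and it settles cubic graphs. For every other shape of cut, we construct a barrier cut for which the implication fails. We also show that a failure can depend on arbitrarily many bricks at once.

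Third, a short argument gives the integer decomposition property for all solid graphs.

**Outline.** Section 2 collects the tools. Section 3 contains the characterization and the totally unimodular descriptions. Section 4 is devoted to tight cuts, and Section 5 to the integer decomposition property.

## 2 Preliminaries

Graphs have no loops but may have parallel edges. For $G=(V,E)$ and $X\subseteq V$, we write $\overline X=V\setminus X$. The sets $E(X)$ and $\delta(X)$ consist of the edges with two ends and with exactly one end in $X$, respectively. For $F\subseteq E$, its incidence vector is $\chi^F$, and $x(F)=\sum_{e\in F}x_e$. We call $F$ *Eulerian* if all degrees in $(V,F)$ are even; connectivity is not required.

### 2.1 Regular spaces.

Let $L$ be a subspace of $\mathbb R^E$. A set $J\subseteq E$ is a *coordinate set* if the restriction map $L\to\mathbb R^J$ is bijective. For $e\in J$, let $z^e\in L$ be the vector that is $1$ on $e$ and $0$ on $J\setminus\{e\}$. The restrictions of these vectors to $E\setminus J$ are the columns of a *standard matrix* $Z$ of $L$. Thus $L$ is the kernel of $[\,I\mid -Z\,]$.

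The space $L$ is *regular* if it is the kernel of a totally unimodular matrix. By Heller's theorem [14], this holds if and only if some standard matrix of $L$ is totally unimodular, and then all of them are.

**Theorem 1 (Gomory, see [2] and [21, Theorem 19.3])** A $\{0,\pm1\}$-matrix that is not totally unimodular has a square submatrix of determinant $\pm2$.

The same conclusion holds for $\{0,\pm1,\pm2\}$-matrices, since an entry $\pm 2$ is itself such a submatrix. The next fact is also classical.

**Lemma 2** If $L$ is regular, then every integer vector $x\in L$ is congruent modulo 2 to a $\{0,\pm1\}$-vector of $L$.

*Proof* By total unimodularity, the nonempty polytope $\{y\in L:\lfloor x/2\rfloor\leqslant y\leqslant\lceil x/2\rceil\}$ contains an integer point $y$. Take $x-2y$. □

### 2.2 Matching covered graphs.

We refer to [15, 16] for the following notions. A connected graph with at least one edge is *matching covered* if each edge lies in a perfect matching. Such a graph has no cut vertex. The two *contractions* of a cut $\delta(X)$ are the graphs $G/X$ and $G/\overline X$ obtained by shrinking one shore to a vertex. If both are matching covered, so is $G$. A cut is *tight* if every perfect matching contains exactly one of its edges, and *trivial* if a shore is a single vertex. The contractions of a tight cut of a matching covered graph are matching covered.

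A matching covered graph without nontrivial tight cuts is a *brace* if it is bipartite, and a *brick* if it is not. Repeatedly contracting nontrivial tight cuts decomposes a matching covered graph into bricks and braces, uniquely up to parallel edges. The graph is bipartite exactly when it has no brick, and it is a *near-brick* when it has one. It is *solid* if every cut whose two contractions are matching covered is tight. A *barrier* is a set $S$ of vertices whose removal leaves $|S|$ odd components. The cuts of these components are tight and are called *barrier cuts*.

A family $\mathcal L$ of cuts is *laminar* if their shores avoiding a fixed vertex are pairwise nested or disjoint. Decomposing along a laminar family $\mathcal L$ of nontrivial tight cuts produces $|\mathcal L|+1$ graphs, the *$\mathcal L$-contractions*.

### 2.3 The perfect matching polytope.

Let $L(G)$ be the linear space parallel to $\operatorname{aff}(P(G))$. It consists of the linear combinations of incidence vectors of perfect matchings whose coefficients sum to zero.

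**Theorem 3 ([11, 15, 17], see [13, Section 2])** Let $G=(V,E)$ be matching covered with $b\geqslant1$ bricks. There is a laminar family $\mathcal F$ of $b-1$ nontrivial tight cuts such that all $\mathcal F$-contractions are near-bricks. For every such family,
$$L(G)=\{x: x(\delta(v))=0 \text{ for } v\in V,\ x(C)=0\text{ for } C\in\mathcal F\},$$
and $\dim L(G)=|E|-|V|+1-b$. For bipartite $G$, both formulas hold with $\mathcal F=\varnothing$ and $b=0$.

We use two results of [13]. The first is their Theorem 12, restated by means of Heller's theorem and including the classical bipartite case. The second is their Theorem 11.

**Theorem 4 (Grappe et al. [13])** For a matching covered graph $G$, the polytope $P(G)$ is box-TDI if and only if $L(G)$ is regular.

**Theorem 5 (Grappe et al. [13])** A matching covered graph $G$ is solid if and only if $P(G)=\operatorname{aff}(P(G))\cap\mathbb R^E_{\geqslant0}$.

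The next two lemmas are standard, and we prove them for completeness.

**Lemma 6** If $G$ is nonbipartite and matching covered, then $G-v$ is connected and nonbipartite for every vertex $v$. If $G$ is moreover odd intercyclic, then it is a near-brick.

*Proof* The graph $G-v$ is connected because $G$ has no cut vertex. Suppose that it has a bipartition $(A,A')$. It has a matching missing exactly one vertex, so we may assume $|A|=|A'|+1$. Every perfect matching of $G$ then matches $v$ into $A$. Hence $v$ has no neighbor in $A'$, and $G$ is bipartite, a contradiction.

If $G$ has at least two bricks, then some tight cut has two nonbipartite contractions. By the first assertion, each of its shores contains an odd cycle. □

**Lemma 7** Let $C$ be a tight cut of a matching covered graph $G$, with contractions $G_1$ and $G_2$.

1. A vector lies in $L(G)$ if and only if its restrictions to $G_1$ and $G_2$ lie in $L(G_1)$ and $L(G_2)$.
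2. Every integer vector on $C$ with sum zero extends to an integer vector of $L(G_k)$, for $k=1,2$.

*Proof* For each $e\in C$, fix a perfect matching $M_e$ of $G$ containing $e$, and let $M_e^k$ be its restriction to $G_k$. Statement 2 follows by taking $\sum_{e\in C}x_e\chi^{M_e^k}$.

In Statement 1, necessity holds because perfect matchings restrict to perfect matchings. Conversely, suppose that both restrictions of $x$ lie in their spaces. Then $x(C)=0$. After subtracting $\sum_{e\in C}x_e\chi^{M_e}\in L(G)$, we may assume that $x$ vanishes on $C$.

Write the restriction of $x$ to $G_1$ as a combination $\sum\lambda_M\chi^M$ of perfect matchings of $G_1$. For each $e\in C$, the coefficients of the matchings containing $e$ sum to zero. Replacing each such $M$ by $M\cup M_e^2$ therefore gives a vector of $L(G)$ that equals $x$ on $G_1$ and vanishes elsewhere. Do the same for $G_2$ and add the two vectors. □

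## 3 When is the perfect matching polytope box-TDI?

In Sections 3.1 to 3.3, $G=(V,E)$ is a matching covered graph with $b\geqslant1$ bricks, and $\mathcal F$ is a family as in Theorem 3.

### 3.1 Colors and odd pairs.

Fix a vertex $r$. Let $X_1,\dots,X_{b-1}$ be the shores of the cuts of $\mathcal F$ that avoid $r$, and let $X_b=V$. An edge has *color* $i$ if $X_i$ is the smallest of these sets containing both its ends. Let $E_i$ be the set of edges of color $i$. Thus $E(X_i)$ is the disjoint union of the sets $E_j$ with $X_j\subseteq X_i$. For every $X\subseteq V$,
$$\sum_{v\in X}x(\delta(v))=2x(E(X))+x(\delta(X)).\tag{1}$$
Hence Theorem 3 gives
$$L(G)=\{x: x(\delta(v))=0\text{ for } v\in V,\ x(E_i)=0\text{ for } i=1,\dots,b\}.\tag{2}$$

A set $F\subseteq E$ is *color-even* if it is Eulerian and $|F\cap E_i|$ is even for every $i$. A *balanced signing* of $F$ gives each edge of $F$ a sign, so that both signs are equally frequent at each vertex and in each color. By (2), this is a vector of $L(G)$ that is $\pm1$ on $F$ and zero elsewhere.

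An *odd pair* $(F,U)$ consists of a color-even set $F$ and a set $U\subseteq V$ such that:

- each set $F\cap E_i$ is either contained in $\delta(U)$ or disjoint from it;
- $|F\cap E(U)|$ is odd.

### 3.2 An explicit matrix.

Let $H_i$ be obtained from $G[X_i]$ by shrinking each maximal set $X_j\subsetneq X_i$. Its edge set is $E_i$. The graph $H_b$ is an $\mathcal F$-contraction, and every other $H_i$ is an $\mathcal F$-contraction with one vertex deleted. By Lemma 6, each $H_i$ is connected and nonbipartite.

Choose a spanning tree $T_i$ of $H_i$ and an edge $o_i$ closing an odd cycle with it. Let $B$ consist of the edges of all the graphs $T_i+o_i$. Then
$$|B|=\sum_{i=1}^b|V(H_i)|=|V|+b-1.$$

Any two vertices of $H_i$, possibly equal, are joined in $T_i+o_i$ by two walks of opposite parities. One is the path of $T_i$. The other follows $T_i$ to a fixed end of $o_i$, crosses $o_i$, and follows $T_i$ to its destination.

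For $u,v\in X_i$ and $\varepsilon\in\{0,1\}$, we define a walk $W_i^\varepsilon(u,v)$ from $u$ to $v$ in $G$, by induction on $|X_i|$. Start with the above walk of parity $\varepsilon$ between the images of $u$ and $v$ in $H_i$. At each visit to a shrunk set $X_j$, including a visit at either end, insert $W_j^0(p,q)$, where $p$ and $q$ are the vertices of $X_j$ at which the visit begins and ends.

For an edge $e=uv\notin B$ of color $i$, consider the closed walk formed by $e$ and $W_i^1(v,u)$. Let $z^e$ be the alternating sum of the unit vectors of its edges, starting with $+1$ on $e$. Let $Z_G$ be the matrix whose columns are the restrictions of the vectors $z^e$ to $B$.

**Lemma 8** The matrix $Z_G$ is a standard matrix of $L(G)$. If $b=1$, then its entries lie in $\{0,\pm1,\pm2\}$.

*Proof* By induction, each walk $W_i^0(u,v)$ has even length, and its alternating sum adds up to zero on each color. Indeed, the inserted walks have these properties, so the edges of color $i$ receive alternating signs, and there is an even number of them. The same reasoning applies to the closed walk defining $z^e$. As this walk is closed and has even length, we also have $z^e(\delta(v))=0$ for all $v$. Thus $z^e\in L(G)$ by (2).

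Outside $B$, the vector $z^e$ is the unit vector of $e$. Since $|E\setminus B|=\dim L(G)$, the set $E\setminus B$ is a coordinate set. If $b=1$, then nothing is inserted, and no walk uses an edge more than twice. □

These vectors allow us to lift modular solutions of (2).

**Lemma 9** Let $q$ be a positive integer. If $x\in\mathbb Z^E$ satisfies the equations of (2) modulo $q$, then $x$ is congruent modulo $q$ to an integer vector of $L(G)$.

*Proof* All congruences are modulo $q$. After subtracting $\sum_{e\notin B}x_ez^e$, we may assume that $x$ vanishes outside $B$. We show that $x\equiv0$.

Otherwise, choose $i$ with $X_i$ maximal such that $x\not\equiv0$ on $E_i$. Every edge of $\delta(X_i)$ has a color $j$ with $X_j\supsetneq X_i$, so $x\equiv0$ on $\delta(X_i)$. By (1), $x(\delta(X_j))\equiv0$ for all $j$. Hence the sum of $x$ at each vertex of $H_i$ is congruent to zero.

Removing leaves from $T_i+o_i$ one at a time shows that $x\equiv0$ on the edges of $E_i$ outside its cycle. Along the cycle, the values are congruent to $t,-t,\dots,t$ for some $t$. The cycle is odd, so $t\equiv x(E_i)\equiv0$, a contradiction. □

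### 3.3 The characterization.

Consider the following weakening of the conclusion of Lemma 2.

> $(\ast)$ For every integer vector $x\in L(G)$, there is an integer vector $x'\in L(G)$ such that $x'_e$ is odd when $x_e$ is odd, and $x'_e$ is divisible by 4 when $x_e$ is even.

For a general subspace, this condition does not imply regularity, as the line spanned by $(1,3)$ shows. For perfect matchings it does.

**Lemma 10** If $L(G)$ satisfies $(\ast)$, then it is regular.

*Proof* We use induction on $b$. The proof has two steps.

*Step 1. The space $L(G)$ has a standard matrix with entries in $\{0,\pm1,\pm2\}$.*

For $b=1$, this is Lemma 8. For $b\geqslant2$, take $C\in\mathcal F$. Its contractions $G_1$ and $G_2$ are nonbipartite and have fewer bricks than $G$. By Lemma 7, every integer vector of $L(G_k)$ extends to an integer vector of $L(G)$. Thus $L(G_k)$ inherits $(\ast)$, and it is regular by induction.

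Fix $e_0\in C$. By Statement 2 of Lemma 7, the coordinates indexed by $C\setminus\{e_0\}$ are linearly independent on $L(G_k)$. Extend this set to a coordinate set $J_k$ of $L(G_k)$. It avoids $e_0$, since $x(C)=0$ on $L(G_k)$. By regularity, the associated vectors $z_k^e$, for $e\in J_k$, are $\{0,\pm1\}$-vectors.

If $e\in C\setminus\{e_0\}$, then both $z_1^e$ and $z_2^e$ equal $\chi^{\{e\}}-\chi^{\{e_0\}}$ on $C$, so together they form a vector of $L(G)$. If $e\in J_k\setminus C$, then $z_k^e$ vanishes on $C$, so its extension by zeros lies in $L(G)$. These vectors restrict to the unit vectors on $J_1\cup J_2$. Moreover, a vector of $L(G)$ vanishing on $J_1\cup J_2$ vanishes on both contractions. Therefore $J_1\cup J_2$ is a coordinate set, and its standard matrix has entries in $\{0,\pm1\}$.

*Step 2. This standard matrix is totally unimodular.*

Let $J$ be its coordinate set, with associated vectors $z^e$. Suppose that the matrix is not totally unimodular. By Theorem 1, it has a square submatrix $Z'$ of determinant $\pm2$, with rows $R\subseteq E\setminus J$ and columns $J'\subseteq J$.

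As $Z'$ is singular modulo 2, some nonzero $\lambda\in\{0,1\}^{J'}$ satisfies $Z'\lambda\equiv0\pmod 2$. The integer vector $x=\sum_{e\in J'}\lambda_ez^e$ is even on $R$ and zero on $J\setminus J'$. Let $x'$ be given by $(\ast)$, and let $\lambda'$ be its restriction to $J'$.

We have $x'=\sum_{e\in J}x'_ez^e$, and $x'$ is divisible by 4 on $R\cup(J\setminus J')$. Hence $Z'\lambda'\equiv0\pmod4$. Multiplying by the adjugate of $Z'$ gives $2\lambda'\equiv0\pmod4$. Thus $\lambda'$ is even, which contradicts $\lambda'\equiv\lambda\pmod2$. □

We can now prove the main result. It holds for every choice of $\mathcal F$, $r$, $T_i$, and $o_i$.

**Theorem 11** Let $G$ be a nonbipartite matching covered graph with $b$ bricks. The following statements are equivalent:

1. $P(G)$ is box-TDI;
2. $Z_G$ is totally unimodular;
3. every color-even edge set has a balanced signing;
4. $G$ has no odd pair.

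Moreover, if $G$ has an odd pair, then it has one whose edge set is the union of at most $b+1$ edge-disjoint cycles.

*Proof* (1. ⇔ 2.) This follows from Theorem 4 and Lemma 8.

(2. ⇒ 3.) Let $F$ be color-even. By Lemma 9, $\chi^F$ is congruent modulo 2 to an integer vector of $L(G)$. By Lemma 2, it is congruent modulo 2 to a $\{0,\pm1\}$-vector of $L(G)$. This is a balanced signing of $F$.

(3. ⇒ 4.) Suppose that $(F,U)$ is an odd pair, and let $x$ be a balanced signing of $F$. The set $F\cap\delta(U)$ is a union of sets $F\cap E_i$, so $x(\delta(U))=0$. Now (1) gives $x(E(U))=0$. This is impossible, because $x(E(U))$ is a sum of an odd number of terms $\pm1$.

(4. ⇒ 1.) By Lemma 10 and Theorem 4, it suffices to prove $(\ast)$. Let $x\in L(G)$ be integer, and let $F$ be the set of edges on which $x$ is odd. By (2), $F$ is color-even. Consider the following system over $\mathbb F_2$, with unknown $\sigma\in\mathbb F_2^F$:
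$$\begin{aligned}\sigma(F\cap\delta(v))&=\tfrac12|F\cap\delta(v)|&&\text{for } v\in V,\\ \sigma(F\cap E_i)&=\tfrac12|F\cap E_i|&&\text{for } i=1,\dots,b.\end{aligned}\tag{3}$$
The right-hand sides are integers, read modulo 2.

Suppose that (3) has no solution. Then the equations indexed by some $U\subseteq V$ and $I\subseteq\{1,\dots,b\}$ add up to $0=1$. The cancellation of the left-hand sides means that
$$F\cap\delta(U)=\bigcup_{i\in I}(F\cap E_i).$$
By (1), the right-hand sides add up to
$$\Bigl(|F\cap E(U)|+\tfrac12|F\cap\delta(U)|\Bigr)+\tfrac12|F\cap\delta(U)|=|F\cap E(U)|+|F\cap\delta(U)|.$$
This number is odd, while $|F\cap\delta(U)|$ is even because $F$ is Eulerian. Hence $(F,U)$ is an odd pair, a contradiction.

Let $\sigma$ solve (3). Set $y_e=(-1)^{\sigma_e}$ for $e\in F$, and $y_e=0$ otherwise. Then $y$ satisfies the equations of (2) modulo 4. By Lemma 9, it is congruent modulo 4 to an integer vector $x'\in L(G)$. This proves $(\ast)$.

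For the last assertion, take an odd pair $(F,U)$ with $F$ minimal. The color-even subsets of $F$ form a subspace of codimension at most $b$ in the binary cycle space of $(V,F)$. If this cycle space had dimension at least $b+2$, then $F$ would split into two nonempty color-even sets, and one of them would form an odd pair with $U$. So the dimension is at most $b+1$. Since edge-disjoint cycles are linearly independent, every partition of $F$ into cycles has at most $b+1$ members. □

For $b=1$ there is one color, so an odd pair satisfies $F\cap\delta(U)=\varnothing$. It then consists of two vertex-disjoint Eulerian subgraphs of odd size, each of which contains an odd cycle. Conversely, two vertex-disjoint odd cycles give an odd pair. We thus recover the characterization for near-bricks [13, Theorem 17].

Theorem 11 also explains the Moonfish graph [13, Figure 5], which was treated there by computing determinants. With the labels of that figure, take $X_1=\{1,2,3\}$. The pentagons $(2,6,10,11,7)$ and $(3,8,12,13,9)$ are disjoint and have all their edges in color 2, so they give an odd pair.

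Call $K\subseteq E$ *uniform* if all perfect matchings contain the same number $\rho(K)$ of its edges. Tight cuts and color classes are examples.

**Corollary 12** Let $G$ be a nonbipartite matching covered graph with no odd pair, and let $M$ be a perfect matching. Then $N=[\,I\mid-Z_G\,]$ is totally unimodular, and
$$P(G)=\{x\geqslant\mathbf 0: Nx=N\chi^M\}.$$
For $w\in\mathbb Z^E_{\geqslant0}$, the maximum weight of a perfect matching equals the minimum of $\rho(K_1)+\dots+\rho(K_t)$ over all lists of uniform sets that cover each edge $e$ at least $w_e$ times.

*Proof* The equations describe $\operatorname{aff}(P(G))$ by Lemma 8, and $N$ is totally unimodular by Theorem 11. The displayed polytope is therefore integer, and its integer points are the perfect matchings.

The maximum is clearly at most the minimum. An integer optimal dual solution gives an integer vector $y\in L(G)^\perp$ such that $y\geqslant w$ and $y(M)$ is the maximum weight. The space $L(G)^\perp$ is the kernel of the totally unimodular matrix $[\,Z_G^\top\mid I\,]$. By the theorem of Baum and Trotter [1], applied to $L(G)^\perp\cap[0,1]^E$, the vector $y$ is a sum of $\{0,1\}$-vectors of $L(G)^\perp$. Their supports form the required list. □

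### 3.4 The case of embedded graphs.

For suitably embedded graphs, the incidence matrix of a digraph already describes the polytope. A *tension* of a digraph is a vector $(p(\operatorname{head}(e))-p(\operatorname{tail}(e)))_e$, where $p$ is a real function on the nodes. Tensions form a regular space.

The orientation used below is the alternating orientation of Conforti et al. [5, 6], who applied it to stable sets. For plane bipartite graphs, the functions $p$ are the classical height functions [20].

**Theorem 13** Let $\mathcal L$ be a laminar family of nontrivial tight cuts of a matching covered graph $G$. Suppose that:

- each bipartite $\mathcal L$-contraction is embedded in the sphere;
- each nonbipartite $\mathcal L$-contraction is cellularly embedded in the projective plane, with all faces of even length;
- each cut of $\mathcal L$ has the same cyclic order, up to reversal, around its two contraction vertices.

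Then $L(G)$ is the tension space of a digraph with arc set $E(G)$. In particular, $P(G)$ is box-TDI.

*Proof* Let $H$ be an $\mathcal L$-contraction. A cycle of $H$ is odd if and only if it is one-sided. This is clear in the sphere. In the projective plane, two-sided cycles are sums of face boundaries, any two one-sided cycles differ by such a sum, and $H$ has an odd cycle. Any two one-sided cycles meet, so $H$ has at most one brick by Lemma 6.

Since the odd cycles are the one-sided ones, we can choose local orientations at the vertices that disagree along every edge. Direct each dual edge around an end of its primal edge, following the local orientation there. Both ends prescribe the same direction. In the resulting digraph $D_H$, each set $\delta(v)$ is a directed closed walk.

By Theorem 3, all tensions of $D_H$ lie in $L(H)$. By Euler's formula, the tension space has dimension $|E(H)|-|V(H)|+1$ in the sphere, and $|E(H)|-|V(H)|$ in the projective plane. Hence it equals $L(H)$.

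Each $\delta(v)$ is in fact a directed cycle. Otherwise, some nonempty proper subset $C'$ of $\delta(v)$ satisfies $x(C')=0$ on $L(H)$. This is impossible, as some perfect matching meets $C'$ and another avoids it.

The $\mathcal L$-contractions are the nodes of a tree whose edges are the cuts of $\mathcal L$. Glue the digraphs $D_H$ along this tree by identifying the two directed cycles of each cut, reversing all arcs of the next digraph when necessary. A vector is a tension of the glued digraph if and only if its restrictions are tensions, since two potentials differ by a constant on a common cycle. By Lemma 7, these vectors form $L(G)$. □

## 4 Tight cuts and cubic graphs

If $P(G)$ is box-TDI, then so are the polytopes of both contractions of any tight cut [13, Lemma 14]. In this section, we determine when the shape of the cut guarantees the converse.

The *pattern* of a cut is the bipartite graph formed by its edges and their ends, with one side in each shore. A bipartite graph with given sides and no isolated vertices is *thin* if

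- (a) each side has at most three vertices, or
- (b) two vertices, one from each side, cover all its edges.

### 4.1 The case of thin patterns.

The patterns of 2-separation cuts satisfy (b), so the next result extends [13, Theorem 18].

**Theorem 14** Let $C=\delta(X)$ be a tight cut of a matching covered graph $G$. If its pattern is thin, then $P(G)$ is box-TDI if and only if $P(G/X)$ and $P(G/\overline X)$ are.

*Proof* Only the "if" part needs a proof, and we may assume that $G$ is nonbipartite. Put $G_1=G/\overline X$ and $G_2=G/X$. Let $x\in L(G)$ be integer, and let $F$ be the set of edges on which $x$ is odd. Note that $|F\cap C|$ is even. By Lemma 10, it suffices to find a $\{0,\pm1\}$-vector of $L(G)$ with support $F$.

The difference of the unit vectors of two parallel edges of $G_k$ lies in $L(G_k)$. Thus membership in $L(G_k)$ depends only on the sums over parallel classes. Given some parallel classes, we may move the sum of $x$ over each of them onto a single edge, and then apply Lemma 2. This gives a $\{0,\pm1\}$-vector $y^k\in L(G_k)$ that is congruent to $x$ modulo 2 outside these classes. Its sum over each of them is $0$ or $\pm1$, according as the class has an even or odd number of edges of $F$.

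*Case (a).* In $G_1$, the edges of $C$ at a vertex of $X$ form a parallel class. Choose $y^1$ for these classes, and $y^2$ likewise. On each side of the pattern, either zero or two vertices have odd degree in $F\cap C$. When there are two, the corresponding sums of $y^k$ are $1$ and $-1$, because $y^k(C)=0$.

Partition $F\cap C$ into cycles and at most two paths that pair the vertices of odd degree. Sign each cycle and path alternately. If a path has its ends on different sides, then there are two such paths, and we give their end edges opposite signs. The resulting signing $s$ has sum zero at each vertex of even degree. It has sums $1$ and $-1$ at two vertices of odd degree on the same side.

After possibly negating $y^1$ or $y^2$, their class sums agree with those of $s$. By Lemma 7, the vector equal to $y^1$ on $E(X)$, to $s$ on $C$, and to $y^2$ on $E(\overline X)$ lies in $L(G)$.

*Case (b).* Let $u\in X$ and $w\in\overline X$ cover $C$. Let $C_0$ be the set of edges joining $u$ to $w$. Let $C_u$ and $C_w$ be the sets of the other edges of $C$ at $u$ and at $w$. Choose $y^1$ for the parallel class $C_0\cup C_u$ of $G_1$, and $y^2$ for the parallel class $C_0\cup C_w$ of $G_2$. Since $y^k(C)=0$, both $\alpha=y^1(C_w)$ and $\beta=y^2(C_u)$ lie in $\{0,\pm1\}$.

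Choose a signing $s$ of $F\cap C_0$ with sum $\gamma\in\{0,\pm1\}$. The number $\alpha+\beta+\gamma$ has the parity of $|F\cap C|$, so zero or two of its terms are nonzero. After negating some of $y^1$, $y^2$, and $s$, we have $\alpha+\beta+\gamma=0$.

Take $y^1$ on $E(X)\cup C_w$, take $y^2$ on $E(\overline X)\cup C_u$, and take $s$ on $C_0$. The restriction of this vector to $G_k$ has the same class sums as $y^k$. By Lemma 7, the vector lies in $L(G)$. □

**Corollary 15** The perfect matching polytope of a cubic matching covered graph is box-TDI if and only if all its bricks are odd intercyclic.

*Proof* Such a graph $G$ is bridgeless, so $\frac13\mathbf 1\in P(G)$ by Edmonds' theorem [9]. Hence each tight cut has three edges. Its pattern is thin, and its contractions are cubic. Apply Theorem 14 repeatedly, and then the case $b=1$ of Theorem 11. □

### 4.2 All other patterns fail.

Theorem 14 extends to no further pattern, even for barrier cuts of near-bricks.

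**Theorem 16** Let $Q$ be a bipartite graph with given sides and no isolated vertices. If $Q$ is not thin, then some near-brick $G$ has a barrier cut with pattern $Q$ such that both contractions have a box-TDI perfect matching polytope, while $P(G)$ is not box-TDI.

*Proof* Name the sides $Y$ and $S$ so that $|Y|\geqslant4$. We first find four edges with distinct ends in $Y$, no three of which share their end in $S$.

If $Q$ has a matching of size three, add an edge at a fourth vertex of $Y$. Otherwise, by Kőnig's theorem, at most two vertices cover $Q$. Since (b) fails and no vertex is isolated, these two vertices form $S$. Each has at least two neighbors, again because (b) fails. As $|Y|\geqslant4$, Hall's theorem gives two neighbors for each of them, all four distinct.

The four edges can be written $y_ks_k$, for $k=1,\dots,4$, with $y_k\in Y$ and $\{s_1,s_2\}\cap\{s_3,s_4\}=\varnothing$. Build $G$ from $Q$ as follows. Add a set $S'$ of $|S|-1$ vertices, each adjacent to all of $S$, and put $X=S\cup S'$. Add an odd cycle through $Y$, with one new vertex if $|Y|$ is even, on which $y_1,y_2,y_3,y_4$ are consecutive.

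Up to parallel edges, $G/\overline X$ is $K_{|S|,|S|}$, and $G/X$ is an odd wheel with at most one spoke deleted. In the latter graph, each spoke extends to a perfect matching, and those for $y_1,y_2,y_3$ cover the rim. So both contractions, and hence $G$, are matching covered. The set $S$ is a barrier, and $\delta(X)$ is one of its barrier cuts. The graph $G/X$ is odd intercyclic, so it is a near-brick by Lemma 6. Thus $G$ is a near-brick, and both contractions have box-TDI polytopes.

The walk $s_1y_1y_2s_2$ is a triangle if $s_1=s_2$, and otherwise closes into a pentagon through a vertex of $S'$. The same holds for $s_3y_3y_4s_4$. If both need a vertex of $S'$, then $|S'|\geqslant3$, and we choose different ones. This gives two vertex-disjoint odd cycles, so $P(G)$ is not box-TDI. □

### 4.3 Obstructions involving all the bricks.

The next family shows that a failure of box-TDIness may depend on arbitrarily many bricks, and disappear when any one of them is contracted.

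**Theorem 17** For every $b\geqslant2$, there is a matching covered graph $G_b$ with $b$ bricks, maximum degree three, and disjoint pentagons $K_1,\dots,K_b$ such that:

1. each $\delta(K_j)$ is a barrier cut with four edges, and both its contractions have a box-TDI perfect matching polytope;
2. $P(G_b)$ is not box-TDI.

*Proof* Indices $j$ are taken modulo $b$. Let $K_j=(t_1^j,\dots,t_5^j)$. For each $j$, add a path $s_jm_js'_j$ and the edges
$$s_jt_2^j,\qquad s'_jt_3^j,\qquad t_1^js_{j+1},\qquad t_4^js'_{j+1}.$$
If $b$ is even, replace $t_1^bs_1$ and $t_4^bs'_1$ by $t_1^bs'_1$ and $t_4^bs_1$.

Shrinking each $K_j$ to a vertex $k_j$ gives a bipartite graph $H$. It is matching covered. Indeed, match every $k_j$ to either end of the $j$-th path, or every $k_j$ to either end of the $(j+1)$-th path, and match the vertices $m_j$ to the remaining ends. Shrinking the complement of $K_j$ gives the 5-wheel with the spoke at $t_5$ deleted. This graph $W$ is an odd intercyclic near-brick, as in the proof of Theorem 16. Thus $G_b$ is matching covered. The $2b$ vertices $s_j,s'_j$ form a barrier, so the cuts $\delta(K_j)$ are tight and $G_b$ has $b$ bricks.

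*Statement 1.* We know that $P(W)$ is box-TDI. To treat $G_b/K_j$, we apply Theorem 13 with $\mathcal L=\{\delta(K_i):i\neq j\}$.

The 5-wheel with hub $h$ embeds in the projective plane with the five faces $ht_\ell t_{\ell+1}t_{\ell+2}$, indices modulo 5. Deleting $ht_5$ gives an embedding of $W$ with even faces, in which the order around the hub is $(t_1,t_3,t_2,t_4)$.

To embed $H$ in the plane, place $k_1,\dots,k_b$ on a circle. Draw the path $s_im_is'_i$ across the circle between $k_{i-1}$ and $k_i$, with either end inside. Up to reversal, the edges around $k_i$ have the order $(t_1,t_3,t_2,t_4)$ or $(t_4,t_3,t_2,t_1)$. Exchanging the positions of $s_{i+1}$ and $s'_{i+1}$ switches between these two orders. Treating $i=j+1,\dots,j-1$ in turn, we obtain the first order at every $k_i$ with $i\neq j$, as required.

*Statement 2.* Take $X_j=V(K_j)$ for $j<b$. Let $F$ consist of all the cuts $\delta(K_j)$ and all the edges $t_1^jt_2^j$ and $t_3^jt_4^j$. It is Eulerian and has $6b$ edges, with two in each color $j<b$. So it is color-even.

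If $b$ is odd, then $F$ consists of two disjoint cycles of length $3b$, and we let $U$ be the vertex set of one of them. If $b$ is even, then $F$ is a single cycle. Deleting its two edges of color 1 leaves two paths of length $3b-1$, and we let $U$ be the vertex set of one of them. In both cases $(F,U)$ is an odd pair, and Theorem 11 applies. □

The graph $G_2$ also shows that Theorem 11 must allow $F$ to meet $\delta(U)$. Suppose that $G_2$ has an odd pair with $F\cap\delta(U)=\varnothing$. Then $F$ splits into two vertex-disjoint Eulerian sets of odd size. As $H$ is bipartite and $F$ is color-even, both have an odd number of edges in the same pentagon. One must traverse it along $t_1t_2$, and the other along $t_3t_4$. To close up, they need disjoint paths from $t_1$ to $t_3$ and from $t_2$ to $t_4$ in the other pentagon, and no such paths exist.

## 5 Integer decomposition property

A polytope $P$ has the *integer decomposition property* if, for each positive integer $k$, every integer point of $kP$ is a sum of $k$ integer points of $P$. In [13, Corollary 25], this is proved for $P(G)$ when all bricks of $G$ are odd intercyclic. These graphs form a proper subclass of the solid graphs [16]. The planar case is the subject of a recent preprint [22].

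For all solid graphs, it suffices to combine Theorem 5 with the usual greedy argument for $\{0,1\}$-polytopes that are slices of the orthant; compare [18].

**Proposition 18** The perfect matching polytope of a solid graph has the integer decomposition property.

*Proof* Let $x\in kP(G)$ be integer, with $k\geqslant2$. Choose a perfect matching $M$ with positive coefficient in a convex combination equal to $x/k$. Then $x-\chi^M\geqslant\mathbf 0$. The vector $(x-\chi^M)/(k-1)$ is an affine combination of $x/k$ and $\chi^M$, so it lies in $P(G)$ by Theorem 5. Conclude by induction on $k$. □

In particular, a solid $d$-regular graph in which every odd vertex set is left by at least $d$ edges is $d$-edge-colorable, since $\mathbf 1\in dP(G)$ by [9].

## Further questions

Theorem 11 describes the obstruction to box-TDIness. It is not a decomposition theorem, and the polynomial-time test of [13] still relies on recognizing totally unimodular matrices. *Can an odd pair be found by a direct graph algorithm?*

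Theorems 13 and 14 give two ways to construct graphs without odd pairs. *Can every matching covered graph without an odd pair be obtained from bipartite graphs and the graphs of Theorem 13, by suitable gluing operations along at most three vertices?*
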